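# A Sharp Counting Formula for Optimal Multisections in Interval Global Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a univariate function whose slopes lie in a fixed interval $[L,U]$, $L<0<U$, and let $z_n$ be the best lower bound that linear boundary value forms give with $n$ cutting points. Lagouanelle and Soubry proved, for a class of $C^1$ functions, that the optimal cuts are unique and that $z_n$ increases to the minimum $f^*$. We treat all such Lipschitz functions, give a necessary and sufficient condition for uniqueness, and locate $z_n$. Whenever $z_n<f^*$, an explicit integral at level $z_n$ differs from $n+1$ by at most a weighted variation of $f'$, and the weight is best possible. If, near the minimizers, $f'$ has bounded variation and stays away from $L$ and $U$, this error is bounded independently of $n$. Earlier integral estimates hold only up to a constant factor. Exact rates of convergence follow for nondegenerate smooth minima and for corner minima.

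**Key words:** Global optimization, kite, linear boundary value form, Lipschitz function, optimal multisection, rate of convergence.

## 1. Introduction

We consider the minimization over $X=[a,b]$, $a<b$, of a function $f$ such that

$$L(y-x)\le f(y)-f(x)\le U(y-x)\qquad(a\le x\le y\le b),\tag{1}$$

where $L<0<U$. A branch-and-bound step cuts $X$ at $n$ points and bounds $f$ from below on each section. As in [6], the bound is the linear boundary value form, with the same enclosure $[L,U]$ on all sections. Let $z_n$ be the largest lower bound for $f^*=\min_X f$ that can be obtained in this way.

The main theorem of Lagouanelle and Soubry [6, Theorem 5] assumes that $f\in C^1(X)$ and that $f'^{-1}(\{L,U\})$ has empty interior. It states that the optimal multisection exists, is unique and gives the same bound on all sections, and that $z_n$ increases strictly to $f^*$. It does not give the value of $z_n$ or the position of the cuts, and its proof yields only $f^*-z_n=O(1/n)$.

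Our purpose is to supply this information. Put

$$\rho(s)=s\Big/\log\frac{1-s/L}{1-s/U}.$$

When $f\in C^1(X)$ and $L<f'<U$, our main result implies that, for every $n$,

$$\left|\int_a^b\frac{\rho(f'(x))}{f(x)-z_n}\,dx-(n+1)\right|\le\frac18\operatorname{Var}_X\log\frac{f'-L}{U-f'}.\tag{2}$$

The constant $1/8$ is best possible. The same estimate locates the $k$th cut, if $b$ is replaced by that cut and $n+1$ by $k$ on the left. The full result is finer than (2), and it applies to every $f$ satisfying (1) as long as $z_n<f^*$. We also remove the hypotheses of [6] from the existence statement and characterize uniqueness.

Section 2 fixes the bounding rule and reviews earlier work. Section 3 defines the counting integral and its error terms. The theorems are proved in Section 4. Section 5 derives nearly optimal cuts by quadrature, and rates of convergence.

We use the following notation.

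- $p=-1/L$, $q=1/U$ and $c=p+q$.
- $E$ is the set of global minimizers, and $|E|$ is its Lebesgue measure.
- $f[x,y]=(f(y)-f(x))/(y-x)$ is the slope of a chord.
- $f$ is *strict* if no chord has slope $L$ or $U$. For $f\in C^1(X)$ this is exactly the hypothesis of [6].
- $f'$ exists almost everywhere. Assumptions on its variation refer to a suitable representative.

## 2. Linear Forms and Earlier Estimates

### 2.1. THE BOUNDING RULE

By (1), the continuous functions

$$A(x)=x-qf(x),\qquad B(x)=x+pf(x)$$

are nondecreasing. The lower bound of the linear boundary value form [7, 11] on $[x,y]$ is

$$\ell(x,y)=\frac{pf(x)+qf(y)-(y-x)}{c}=\frac{B(x)-A(y)}{c}.\tag{3}$$

In particular, $\ell(x,x)=f(x)$.

A multisection with $n\ge0$ cuts is a sequence $a=u_0\le u_1\le\dots\le u_{n+1}=b$, with sections $X_k=[u_{k-1},u_k]$. It corresponds to an $n$-center kite of [6]. We set

$$z_n=\max_u\ \min_{1\le k\le n+1}\ell(u_{k-1},u_k),$$

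and call $u$ *optimal* if it attains this maximum.

### 2.2. RELATED WORK

For $L=-U$, optimal multisections are essentially the best saw-tooth covers of Lipschitz optimization, studied by Danilin [3] and by Hansen, Jaumard and Lu [4]. Theorem 5 of [4] places the size of a best cover at level $z$ between two multiples of $\int dx/(f-z)$. The factors depend on the ratio of the true Lipschitz constant to the assumed one. Bachoc, Cesari and Gerchinovitz [1] extended such estimates to several variables. Zhao [12] recently removed a logarithm from their lower bound, and in one variable his constant is that of [4]. All these estimates are multiplicative. We know of no earlier one with a sharp additive error.

Tilli and Zucco [10] proved existence, equalization and uniqueness results for minimax partitions of an interval under monotone set functions. Their set functions take a common value on degenerate intervals, which $\ell$ does not. Their two arguments, moving a common endpoint and finding a pair of nested sections, nevertheless carry over, and we use them in Theorem 1.

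Successive optimal cuts form an orbit of an increasing map. Comparing the length of an orbit with an integral is a classical idea of iteration theory. See Szekeres [9], where logarithmic factors like the one in $\rho$ come from the multiplier at a fixed point, and Borichev [2, Lemma 3] for a comparison up to a constant factor. The exponent in Proposition 2 is the one known for the passage through a saddle-node [8].

## 3. Level Multisections and the Counting Integral

### 3.1. THE COUNTING INTEGRAL

DEFINITION 1. A multisection is *level* if $\ell$ has the same value on all its sections.

For $L<s<U$ let

$$\sigma(s)=\log\frac{1+ps}{1-qs},\qquad \rho(s)=\frac{s}{\sigma(s)},\qquad\rho(0)=\frac1c .$$

Then $\sigma$ is an increasing bijection from $]L,U[$ onto $\mathbb R$, and $\rho$ is positive and analytic. We extend $\rho$ continuously by $\rho(L)=\rho(U)=0$. For an interval $Y\subseteq X$ and $z<\min_Yf$, put

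$$J_z(Y)=\int_Y\frac{\rho(f'(x))}{f(x)-z}\,dx,\qquad I(z)=J_z(X).$$

### 3.2. THE ERROR TERMS

For $\tau\in\mathbb R$ let

$$\beta(\tau)=\frac{\tau}{1-e^{-\tau}},\qquad \kappa(\tau)=\frac{\beta(\tau)-1-\log\beta(\tau)}{\tau^2},$$

with $\beta(0)=1$ and $\kappa(0)=1/8$. We measure sets of slopes by

$$d\nu(s)=\kappa(\sigma(s))\,\sigma'(s)\,ds\qquad\text{on }]L,U[.$$

DEFINITION 2. The set $S^+(Y)$ consists of the numbers $s$ such that $f[x,x']<s<f[x',x'']$ for some $x<x'<x''$ in $Y$. The set $S^-(Y)$ is defined with the two inequalities on $s$ reversed.

These are open subsets of $]L,U[$. They contain the slopes that $f$ crosses upwards and downwards, respectively. Finally, let

$$V^+(Y)=\sup\sum_j\nu(]s_j,s_{j+1}[),\qquad V^-(Y)=\sup\sum_j\nu(]s_{j+1},s_j[).$$

The suprema run over all subdivisions of $Y$, the $s_j$ are the successive chord slopes, and $]s,s'[$ is empty if $s'\le s$. Either quantity may be infinite. If $f$ is convex, then $V^-=0$. If $f$ is concave, then $V^+=0$.

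## 4. Theoretical Results

Throughout this section $f$ satisfies (1).

### 4.1. EXISTENCE AND UNIQUENESS

LEMMA 1. *If $[x',y']\subseteq[x,y]$, then $\ell(x,y)\le\ell(x',y')$. Equality holds if and only if $f$ is affine with slope $L$ on $[x,x']$ and with slope $U$ on $[y',y]$. Moreover,*

$$\min_{[x,y]}f-\frac{y-x}{c}\le\ell(x,y)\le\min_{[x,y]}f .$$

*Proof.* We have $c(\ell(x',y')-\ell(x,y))=(B(x')-B(x))+(A(y)-A(y'))$, and both terms are nonnegative. They vanish exactly in the stated case. The upper bound follows by taking $x'=y'$, and the lower bound follows from (3). ∎

THEOREM 1. *For every $n\ge0$ the following statements hold.*

1. *A level multisection with $n$ cuts exists, and every level multisection is optimal.*
2. *A level multisection $u$ is the only optimal one if and only if none of $u_1,\dots,u_n$ is the left end of a nondegenerate interval where $f$ has slope $U$, or the right end of one where $f$ has slope $L$.*
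3. *If the optimal multisection with $n+1$ cuts is unique, then $z_n<z_{n+1}$.*
4. *We have $|E|\le c(n+1)(f^*-z_n)\le b-a$, and the middle term tends to $|E|$ as $n\to\infty$.*

*If $f$ is strict, then $z_n<f^*$, the optimal multisection is unique, and $a<u_1<\dots<u_n<b$.*

*Proof.* (1) Suppose first that $f$ is strict. Every multisection has a nondegenerate section containing a minimizer, so $z_n<f^*$ by Lemma 1. Hence every section with bound $z_n$ is nondegenerate.

Choose an optimal multisection with the least number of such sections. If it is not level, one of them is adjacent to a section with a larger bound. Move their common endpoint slightly into the former. Both bounds are then larger than $z_n$, which contradicts either optimality or our choice.

For general $f$, apply this to the strict functions $(1-1/j)f$. A convergent subsequence of their level multisections gives a level multisection for $f$.

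Now let $u$ be level and let $v$ be arbitrary. For the least $k\ge1$ with $v_k\ge u_k$, we have $[u_{k-1},u_k]\subseteq[v_{k-1},v_k]$. By Lemma 1, $v$ is no better than $u$.

(2) Assume the condition and let $v$ be optimal. If $1\le k\le n$ and $v_{k-1}\le u_{k-1}$, then

$$A(v_k)\le B(v_{k-1})-cz_n\le B(u_{k-1})-cz_n=A(u_k).$$

Since $A(y)>A(u_k)$ for $y>u_k$, we get $v_k\le u_k$. Thus $v\le u$ by induction. The symmetric induction from $b$ gives $v\ge u$.

Conversely, suppose that $f$ has slope $U$ immediately to the right of a cut. Let $u_k$ be the last cut at that position. Moving $u_k$ slightly to the right leaves $A(u_k)$ unchanged and does not decrease $B(u_k)$, so it preserves optimality. The case of slope $L$ is symmetric.

(3) Adding a cut never lowers the bound. If $z_n=z_{n+1}$, any cut may therefore be added to an optimal multisection, and uniqueness fails.

(4) The uniform multisection gives the upper bound. If $e\le e'$ are minimizers in one section of an optimal multisection, then $z_n\le\ell(e,e')=f^*-(e'-e)/c$. Summing over the sections gives the lower bound.

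Given $\eta>0$, subdivide $X$ so finely that the pieces meeting $E$ have total length at most $|E|+\eta$. By Lemma 1, a fixed number of cuts raises the bounds on the other pieces to at least $f^*$. The remaining cuts divide the pieces meeting $E$ into sections of length at most $(|E|+\eta)/(n-O(1))$. Another application of Lemma 1 gives the limit.

The assertions for strict $f$ follow from (2) and the proof of (1). ∎

Theorem 1 contains [6, Theorem 5]. We now turn to the value of $z_n$.

### 4.2. THE COUNTING FORMULA

Since $\beta(\tau)-\tau=\beta(-\tau)=e^{-\tau}\beta(\tau)>0$, the function

$$h(t,\tau)=\frac1{\beta(\tau)-t\tau}$$

is smooth and positive on $[0,1]\times\mathbb R$. Put

$$R(t,\tau)=\int_t^1h(r,\tau)\,dr=\frac1\tau\log\big(t+(1-t)e^\tau\big),$$

where $R(t,0)=1-t$. Put also

$$D(t,s)=(1-t)(1+ps)+t(1-qs)=1+ps-cts .$$

From $\beta(\sigma(s))=(1+ps)/(c\rho(s))$ we obtain

$$h(t,\sigma(s))=\frac{c\rho(s)}{D(t,s)}\qquad(L<s<U).\tag{4}$$

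LEMMA 2. *For every $\tau$ we have $\int_0^1h(t,\tau)\,dt=1$, and $\partial_\tau R(t,\tau)\ge0$ for $0\le t\le1$. Furthermore,*

$$\int_0^1(\partial_\tau h)^+dt=\int_0^1(\partial_\tau h)^-dt=\partial_\tau R(\beta'(\tau),\tau)=\kappa(\tau)\le\frac18 .$$

*Proof.* The first claim is $R(0,\tau)=1$. It implies $\int_0^1\partial_\tau h\,dt=0$.

The function $\beta(\tau)=\frac\tau2+\frac\tau2\coth\frac\tau2$ is strictly convex, and $\beta'$ maps $\mathbb R$ onto $]0,1[$. The derivative $\partial_\tau h=(t-\beta'(\tau))h^2$ is negative for $t<\beta'(\tau)$ and positive for $t>\beta'(\tau)$. Hence $\partial_\tau R\ge0$, and the first three quantities in the display all equal $\max_t\partial_\tau R$.

For $\tau\ne0$ and $y=t+(1-t)e^\tau$, differentiation gives

$$\tau^2\partial_\tau R=\beta(\tau)(1-1/y)-\log y .$$

This is largest at $y=\beta(\tau)$, which lies between $1$ and $e^\tau$. The maximum of $\partial_\tau R$ is therefore $\kappa(\tau)$. For $\tau=0$ we have $\partial_\tau R=t(1-t)/2$, with maximum $1/8$.

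The last inequality is the computation behind Hoeffding's lemma [5]. For $H(\tau)=\log(t+(1-t)e^\tau)$ we have $H''=H'(1-H')\le1/4$ and $R=\int_0^1H'(r\tau)\,dr$. Thus $\partial_\tau R=\int_0^1rH''(r\tau)\,dr\le1/8$. ∎

The next lemma is the central step. A change of variable turns the integral over a section into the mass of the probability density $h$, with a parameter that moves with $f'$.

LEMMA 3. *Let $Y=[x_0,x_1]$ and $z=\ell(x_0,x_1)<\min_Yf$. Then*

$$-\nu(S^-(Y))\le J_z(Y)-1\le\nu(S^+(Y)).$$

*Proof.* Let $g=f-z>0$. By (3), we may put

$$m=x_0+pg(x_0)=x_1-qg(x_1),\qquad t(x)=\frac{x+pg(x)-m}{c\,g(x)} .$$

The function $t$ is Lipschitz, with $t(x_0)=0$ and $t(x_1)=1$. Since $x+pg(x)$ and $x-qg(x)$ are nondecreasing, $0\le t\le1$. Almost everywhere,

$$t'=\frac{D(t,f')}{cg}\ge0.\tag{5}$$

Set $\sigma(L)=-\infty$ and $\sigma(U)=+\infty$. Fix $M>0$, let $\tau_M(x)$ be $\sigma(f'(x))$ truncated to $[-M,M]$, and put

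$$J^M=\int_Yh(t(x),\tau_M(x))\,t'(x)\,dx .$$

Write $h(t,\tau_M)=h(t,-M)+\int_{-M}^{\tau_M}\partial_\tau h\,d\tau$. Lemma 2 and Fubini's theorem give

$$J^M-1=\int_{-M}^Md(\tau)\,d\tau,\qquad d(\tau)=\int_{\{x\in Y:\ \sigma(f'(x))>\tau\}}\partial_\tau h(t(x),\tau)\,t'(x)\,dx .$$

Since $t'\ge0$, Lemma 2 also gives $|d(\tau)|\le\kappa(\tau)$.

Let $\tau=\sigma(s)$. After discarding countably many values of $s$, we may assume that $\{f'=s\}$ is a null set.

Suppose that $s\notin S^+(Y)$, and let $\xi$ maximize $\varphi(x)=f(x)-sx$ on $Y$. No triple $x<x'<x''$ in $Y$ satisfies $\varphi(x')<\min\{\varphi(x),\varphi(x'')\}$. Hence $\varphi$ is nondecreasing on $[x_0,\xi]$ and nonincreasing on $[\xi,x_1]$. Up to a null set, $\{f'>s\}$ is therefore $[x_0,\xi]$, and

$$d(\tau)=\int_0^{t(\xi)}\partial_\tau h(r,\tau)\,dr=-\partial_\tau R(t(\xi),\tau)\le0 .$$

Likewise, if $s\notin S^-(Y)$, then $\{f'>s\}$ is a final segment of $Y$ up to a null set, and $d(\tau)\ge0$. Integrating over $\tau$, we obtain

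$$-\nu(S^-(Y))\le J^M-1\le\nu(S^+(Y)).$$

It remains to let $M\to\infty$. With $s_M=\sigma^{-1}(\tau_M)$, formulas (4) and (5) show that the integrand of $J^M$ is

$$\frac{\rho(s_M)}{g}\cdot\frac{D(t,f')}{D(t,s_M)} .$$

The number $s_M$ lies between $0$ and $f'$, and $D(t,\cdot)$ is affine with $D(t,0)=1$. The second factor is thus at most $\max\{1,D(t,f')\}$, which is bounded.

Where $L<f'<U$, the integrand equals $\rho(f')/g$ for large $M$. Where $f'\in\{L,U\}$, it tends to $0=\rho(f')/g$. By dominated convergence, $J^M\to J_z(Y)$. ∎

LEMMA 4. *Let $Y\subseteq X$ be a closed interval.*

1. *We have $\nu(S^\pm(Y))\le V^\pm(Y)$. For every subdivision $(Y_k)$ of $Y$, we have $\sum_kV^\pm(Y_k)\le V^\pm(Y)$.*
2. *If $L<L'\le f'\le U'<U$ almost everywhere on $Y$, then $\nu(S^\pm(Y))\le C\operatorname{osc}_Yf'$ and $V^\pm(Y)\le C\operatorname{Var}_Yf'$. The constant $C$ depends only on $L,L',U',U$.*
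3. *If $f\in C^1(Y)$ and $L<f'<U$ on $Y$, then $V^\pm(Y)$ are the positive and negative variations of $\psi\circ f'$, where $\psi$ is a primitive of the density of $\nu$.*

*Proof.* (1) A compact subset of $S^+(Y)$ is covered by finitely many intervals $]f[x,x'],f[x',x'']\,[$. Subdivide $Y$ at all the points involved. For each covered $s$, some piece has chord slope below $s$ and a later piece has chord slope above $s$. Thus $s$ lies in some $]s_j,s_{j+1}[$, or is one of the $s_j$. The measure of the compact set is therefore at most $V^+(Y)$, and inner regularity gives the first inequality. The proof for $S^-$ is the same. The second inequality follows by concatenating subdivisions.

(2) The density of $\nu$ is bounded on $[L',U']$, and chord slopes are averages of $f'$. This gives the first estimate. Writing $f'$ as the difference of its two monotone parts gives $\sum_j|s_{j+1}-s_j|\le\operatorname{Var}_Yf'$, and hence the second.

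(3) The mean value theorem gives one inequality. For the other, use subdivisions containing very short chords next to prescribed points. ∎

(MAIN) THEOREM 2. *Let $f$ satisfy (1), let $z_n<f^*$, and let $u$ be a level multisection with $n$ cuts. For $0\le i<j\le n+1$,*

$$-\sum_{k=i+1}^j\nu(S^-(X_k))\ \le\ \int_{u_i}^{u_j}\frac{\rho(f'(x))}{f(x)-z_n}\,dx-(j-i)\ \le\ \sum_{k=i+1}^j\nu(S^+(X_k)).\tag{6}$$

*The two sums are at most $V^-([u_i,u_j])$ and $V^+([u_i,u_j])$, respectively. In particular,*

$$n+1-V^-(X)\le I(z_n)\le n+1+V^+(X).\tag{7}$$

*Proof.* By Theorem 1, every section has bound $z_n$. Sum Lemma 3 over the sections and apply Lemma 4(1). ∎

The condition $z_n<f^*$ holds for every strict function, and so under the hypotheses of [6]. Estimate (2) follows from (7), Lemma 4(3) and $\kappa\le1/8$. For affine $f$ with slope in $]L,U[$, (7) is an identity.

### 4.3. SHARPNESS

THEOREM 3. *Let $L<s<s'<U$.*

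1. *For every $n\ge0$ there are an interval $X$ and a convex $f\in C^1(X)$, with $f'(a)=s$ and $f'(b)=s'$, such that*
$$I(z_n)=n+1+\nu(]s,s'[).$$
2. *For every $\eta>0$ there are $n$, $X$ and a concave piecewise affine $f$, with slopes decreasing from $s'$ to $s$, such that*
$$I(z_n)\le n+1-\nu(]s,s'[)+\eta .$$

*Consequently, in neither inequality of (7) can $\nu$ be replaced by a measure that gives smaller mass to some interval $]s,s'[$. The constant $1/8$ in (2) cannot be lowered.*

*Proof.* We first construct a section with prescribed slopes. Let $\tau:[0,1]\to\mathbb R$ be bounded and piecewise continuous, let $w=\sigma^{-1}\circ\tau$, and fix $x_0$ and $g_0>0$. Define

$$g(t)=g_0\exp\int_0^t\tau(r)h(r,\tau(r))\,dr,\qquad x(t)=x_0+\int_0^t\frac{g(r)h(r,\tau(r))}{\rho(w(r))}\,dr .$$

The relation $f(x(t))=g(t)$ defines a positive function with slope $\tau\rho(w)=w$. By (4),

$$\frac d{dt}(x+pg-ctg)=\frac{gh}{\rho(w)}D(t,w)-cg=0 .$$

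Comparing $t=0$ with $t=1$ shows that $\ell(x(0),x(1))=0$. Moreover,

$$J_0([x(0),x(1)])=\int_0^1h(t,\tau(t))\,dt.\tag{8}$$

Such sections can be joined, each starting at the last point of the preceding graph. Joining $n+1$ of them produces a level multisection, so $z_n=0$ by Theorem 1.

(1) On the first section, take for $\tau(t)$ the function $(\beta')^{-1}(t)$ truncated to $[\sigma(s),\sigma(s')]$. It is continuous and nondecreasing. By Lemma 2, the integral (8) equals

$$1+\int_{\sigma(s)}^{\sigma(s')}\int_{\beta'(\tau)}^1\partial_\tau h\,dt\,d\tau=1+\nu(]s,s'[).$$

Append $n$ sections of constant slope $s'$. Each contributes $1$.

(2) Choose equally spaced numbers $\sigma(s')=\tau_0>\dots>\tau_N=\sigma(s)$, and put $t_j=\beta'(\tau_j)$. On the $j$th of $N$ sections, take $\tau(t)=\tau_{j-1}$ for $t<t_j$ and $\tau(t)=\tau_j$ for $t\ge t_j$. Then (8) equals

$$1+R(t_j,\tau_j)-R(t_j,\tau_{j-1})=1-\kappa(\tau_j)(\tau_{j-1}-\tau_j)+O(N^{-2}),$$

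uniformly in $j$. Sum over $j$ and let $N\to\infty$.

For these functions, $V^+(X)$ in case (1) and $V^-(X)$ in case (2) equal $\nu(]s,s'[)$. The assertion about $1/8$ follows by letting $s,s'\to0$, because $\kappa(0)=1/8$. ∎

### 4.4. BEHAVIOR OF THE REMAINDER

Put $r_n=I(z_n)-(n+1)$. Its order of magnitude is controlled by $f$ near the minimizers. We use the following condition.

$(*)$ *There is a finite union of intervals $W\supseteq E$, open in $X$, on which $f'$ takes its values almost everywhere in a compact subset of $]L,U[$.*

It holds, for example, if $f\in C^1(X)$ and all minimizers are interior.

LEMMA 5. *Under $(*)$, we have $z_n<f^*$ for all $n$. Moreover, for level multisections,*

$$r_n=\sum_{X_k\subseteq W}\big(J_{z_n}(X_k)-1\big)+O(1).$$

*Proof.* By Lemma 1 and $(*)$,

$$\ell(x,y)<f^*\quad\text{whenever }x<y\text{ and }[x,y]\cap E\ne\emptyset.\tag{9}$$

This gives $z_n<f^*$.

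There is $\delta>0$ such that $f\ge f^*+\delta$ on every interval $[x,y]\not\subseteq W$ with $\ell(x,y)\ge f^*-\delta$. Otherwise, a limit of counterexamples with $\delta\to0$ would meet both $E$ and $X\setminus W$ and would satisfy $\ell\ge f^*$. This contradicts (9).

For large $n$ we have $z_n\ge f^*-\delta$. By (3), each section not contained in $W$ then has length at least $c\delta$. There are at most $(b-a)/(c\delta)$ such sections, and their total contribution to $I(z_n)$ is at most $(b-a)\max\rho/\delta$. ∎

(MAIN) THEOREM 4. *Let $f$ satisfy (1) and $(*)$.*

1. *If $f'$ is continuous on $W$, then $r_n=o(n)$.*
2. *If $f'$ is Hölder continuous on $W$ with exponent $\alpha\in\,]0,1]$, then $r_n=O(n^{1-\alpha})$.*
3. *If $f'$ has bounded variation on $W$, then $r_n=O(1)$.*
4. *If, in addition to (3), $f$ is strict, $E=\{x^*\}$ and $f'$ is continuous at $x^*$, then $r_n$ converges.*

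*Proof.* We combine Lemmas 3, 4 and 5.

(1) The derivative vanishes on $E$, except possibly at $a$ or $b$, and such an exceptional point is isolated in $E$. Given $\eta>0$, we can therefore shrink $W$ so that $f'$ oscillates by at most $\eta$ on each component. Then $|r_n|\le C\eta(n+1)+O(1)$, with $C$ independent of $\eta$.

(2) Use $\sum_k|X_k|^\alpha\le(n+1)^{1-\alpha}(b-a)^\alpha$.

(3) The variations of $f'$ over the sections contained in $W$ add up to at most its variation on $W$.

(4) Let $u^{(n)}$ be the optimal multisection, and suppose that $x^*>a$. The function $A$ is strictly increasing, and

$$A(u_k^{(n)})=B(u_{k-1}^{(n)})-cz_n .$$

By induction on $k$, the cut $u_k^{(n)}$ has a limit $\xi_k$ as $n\to\infty$, where $\xi_0=a$ and $\ell(\xi_{k-1},\xi_k)=f^*$. By (9) and induction, $\xi_k<x^*$. The nondecreasing sequence $(\xi_k)$ has a limit $\xi$ with $f(\xi)=\ell(\xi,\xi)=f^*$, so $\xi=x^*$.

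For fixed $K$, the first $K$ sections contribute $J_{z_n}([a,u_K^{(n)}])-K$ to $r_n$. This converges as $n\to\infty$, because $\xi_K<x^*$. If $x^*<b$, the same argument applies to the last $K$ sections. If $x^*$ is an endpoint, only one of these two groups is used.

Given a small $\delta>0$, choose $K$ so that, for large $n$, all other sections lie in $Y_\delta=X\cap[x^*-\delta,x^*+\delta]$. Then

$$\limsup r_n-\liminf r_n\le2C\operatorname{Var}_{Y_\delta}f' .$$

The right side tends to $0$ with $\delta$, since $f'$ has bounded variation and is continuous at $x^*$. ∎

*Remark.* Condition $(*)$ cannot be omitted, even for smooth strict functions. Take $X=[0,1]$, $[L,U]=[-1,1]$ and $f(x)=x-x^2/2$, and write $\varepsilon_n=-z_n$. The level equations give $u_1^2=4\varepsilon_n$ and

$$u_{k+1}^2=4u_k-u_k^2+u_1^2\in[3u_k,4u_k]\qquad(1\le k\le n).$$

Since $u_{n+1}=1$, we get $(2^n-1)\log3\le\log(1/u_1)\le(2^n-1)\log4$. On the other hand, $\rho(1-x)\sim1/\log(1/x)$ as $x\to0$, so $I(-\varepsilon)\sim\log\log(1/\varepsilon)$. Hence $I(z_n)/n\to\log2$.

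## 5. Applications

### 5.1. CUTTING POINTS BY QUADRATURE

In [6] the optimal cuts are obtained from a nonlinear system of order $n$. Under the following assumptions, inverting one integral loses only a bounded number of cuts, whatever the required accuracy.

PROPOSITION 1. *Let $f\in C^1(X)$, with $L<f'<U$ and $f'$ of bounded variation, and let $z<f^*$. Cut $X$ at the interior points where*

$$\Phi(x)=J_z([a,x])+V^-([a,x])$$

*is an integer. This gives $\lceil I(z)+V^-(X)\rceil$ sections, each with bound at least $z$. Every multisection whose bounds are all at least $z$ has at least $I(z)-V^+(X)$ sections.*

*Proof.* By Lemma 4(3), $\Phi$ is continuous and strictly increasing. Suppose that one of its sections $[x,y]$ has $\ell(x,y)<z$. Since $\ell(x,x)>z$, there is $y'\in\,]x,y[$ with $\ell(x,y')=z$. Lemmas 3 and 4 give

$$1\le J_z([x,y'])+V^-([x,y'])\le\Phi(y')-\Phi(x)<1,$$

a contradiction.

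If some multisection with $n+1$ sections reaches $z$, then $z\le z_n<f^*$. By (7), $I(z)\le I(z_n)\le n+1+V^+(X)$. ∎

### 5.2. RATES OF CONVERGENCE

We again assume (1), and write $\varepsilon_n=f^*-z_n$.

PROPOSITION 2. *Suppose that $E=\{e_1,\dots,e_r\}\subset\,]a,b[$, that $f$ is $C^4$ near each $e_i$, and that $f''(e_i)>0$. Then*

$$\varepsilon_n=\frac{\Gamma^2}{n^2}+O(n^{-3}),\qquad\Gamma=\frac{\pi|L|U}{U-L}\sum_{i=1}^r\sqrt{\frac2{f''(e_i)}} .$$

*If moreover $r=1$ and $f$ is strict, there is a constant $\gamma$ such that*

$$\varepsilon_n=\frac{\Gamma^2}{(n+\gamma)^2}+o(n^{-3}).$$

*Proof.* Move $e_i$ to the origin. Write $f-f^*=\lambda x^2+\mu x^3+O(x^4)$ and $\rho(f')=1/c+\rho_1x+O(x^2)$, and put $Q=\lambda x^2+\varepsilon$. On a small interval $[-\delta,\delta]$, uniformly in $\varepsilon>0$,

$$\frac{\rho(f')}{f-f^*+\varepsilon}=\frac1{cQ}+\frac{\rho_1x}{Q}-\frac{\mu x^3}{cQ^2}+O(1).$$

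The two odd terms integrate to zero. The bounded term converges for $x\ne0$ as $\varepsilon\to0$, so its integral converges. The first term has integral

$$\frac{\pi}{c\sqrt{\lambda\varepsilon}}-\frac{2}{c\lambda\delta}+o(1).$$

The integral away from $E$ also converges. Hence $I(f^*-\varepsilon)=\Gamma\varepsilon^{-1/2}+C_0+o(1)$ for some constant $C_0$.

Theorem 4(3) now gives $\Gamma\varepsilon_n^{-1/2}=n+O(1)$. Under the additional assumptions, Theorem 4(4) gives $\Gamma\varepsilon_n^{-1/2}=n+\gamma+o(1)$. ∎

PROPOSITION 3. *Suppose that $E$ is finite and that, on each side of each minimizer within $X$, the function $f$ is locally $C^2$ up to that minimizer. Let $s_1,\dots,s_m$ be the corresponding one-sided derivatives, and assume that they lie in $]L,U[\setminus\{0\}$. Then there are constants $C_1,C_2>0$ such that*

$$C_1e^{-n/\Lambda}\le\varepsilon_n\le C_2e^{-n/\Lambda},\qquad\Lambda=\sum_{i=1}^m\frac1{|\sigma(s_i)|}.$$

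*Proof.* On the $i$th side, let $x$ be the distance to the minimizer. Then $\rho(f')=f'/\sigma(s_i)+O(x)$, and $x/(f-f^*)$ is bounded. The contribution of this side to $I(f^*-\varepsilon)$ is therefore $|\sigma(s_i)|^{-1}\log(1/\varepsilon)+O(1)$. Theorem 4(3) gives $\Lambda\log(1/\varepsilon_n)=n+O(1)$. ∎

EXAMPLE. The test problem of [6] is $f(x)=x^2-x$ on $[0,2]$, with $[L,U]=[-1,3]$. Here $\Gamma=3\pi/4$, and Proposition 2 gives

$$z_n=-\frac14-\frac{9\pi^2}{16(n+\gamma)^2}+o(n^{-3}).$$

Table 1 illustrates this with the rounded values of $z_n$ reported in [6].

*Table 1.*

| Number of cuts $n$ | 1 | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|
| $z_n$ | −0.60 | −0.4590 | −0.3910 | −0.3530 | −0.3294 | −0.2802 |
| $\Gamma\varepsilon_n^{-1/2}-n$ | 3.0 | 3.2 | 3.3 | 3.3 | 3.4 | 3.6 |

## 6. Conclusion

For univariate Lipschitz functions with a fixed slope enclosure, level multisections always exist and are optimal, and their uniqueness can be read off at the cuts. As long as the optimal bound lies below $f^*$, it satisfies a counting formula with best possible error terms. Under a slope margin and bounded variation of $f'$ near the minimizers, the formula gives the number of cuts up to an additive constant. Enclosures recomputed on each section, and multisections of boxes in several variables, are not covered by these results.
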